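# The Critical Discount Factor of Meta-Reward-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Reward-Net (MRN) trains a reward by differentiating a preference loss on the Q-function through one temporal-difference step. This derivative ignores how rewards propagate through bootstrapped targets. We ask how much bootstrapping the method can tolerate, and we determine the answer in the tabular case, including the leading constant. With $n$ state-action pairs and uniform replay, the bi-level optimum is locally stable on every instance up to the discount factor $(1+o(1))\sqrt{2/\ln n}$, and can be unstable at every larger one. A single formula covers every degree of replay imbalance, ending at $(1+o(1))/\sqrt n$ for unrestricted replay. Differentiating through more steps can make matters worse. For each fixed $K\ge2$, the threshold for $K$ Bellman backups under uniform replay is only $(1+o(1))(8/n)^{1/(2K)}$. The main tool is an asymptotically sharp maximum-norm resolvent inequality for weighted graph Laplacians.

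## 1 Introduction

Preference-based reinforcement learning replaces a hand-written reward with one fitted to comparisons of behavior [2]. Meta-Reward-Net, introduced by Liu, Bai, Du and Yang [1], also asks the resulting Q-function to explain those comparisons. It updates a copy of the Q-function once, scores the copy with a Bradley–Terry loss, and differentiates that score with respect to the reward.

However, changing one reward eventually changes the value of every state-action pair that leads to it, and a single update does not see this effect. The omission is harmless at discount factor $\gamma=0$, whereas MRN is run at $\gamma=0.99$. The convergence theorems in [1] do not decide whether it matters. The first bounds a meta-gradient that is proportional to a vanishing inner learning rate, and the second concerns only the inner loss.

In this work, we ask: **up to which discount factor does the solution of MRN's bi-level problem attract its iterates?** We use tables and exact gradients, so that neither approximation nor noise can be responsible for a failure. The answer comes from a structure particular to MRN. The Hessian of its outer loss is a graph Laplacian, and the omitted derivative is a multiple of a stochastic matrix on the same vertices.

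The paper makes three contributions. First, we find the critical discount factor for every degree of replay imbalance. Under uniform replay it is asymptotic to $\sqrt{2/\ln n}$, although the update can already fail to be a descent direction at about $\sqrt{8/n}$. Second, we find the threshold for deeper unrolling. For large $n$, one step is safer in the worst case than every depth from $2$ to nearly $\ln n/\ln\ln n$. Last, we give an unstable example with six state-action pairs at $\gamma=0.99$, and we show that neither on-policy replay nor the auxiliary supervised loss rules out instability.

## 2 Related Work

**Preference-based Reinforcement Learning.** Bi-level reward learning now has several convergence analyses [3, 4, 5]. They concern algorithms that estimate the full hypergradient or solve a penalized problem, and they do not cover the update of [1]. Jayakody et al. [6] trace an instability of meta-learned intrinsic rewards to a shared neural encoder. The classical divergence of temporal-difference learning also needs function approximation [7]. In our setting the inner iteration converges for every fixed reward.

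**Bi-level Optimization.** The MRN update is a form of one-step, or Jacobian-free, differentiation. Fung et al. [8] prove that such updates are descent directions under Euclidean contraction and a conditioning assumption. Gelphman et al. [9] derive stochastic convergence from alignment with the true gradient. Shaban et al. [10] and Bolte et al. [11] give error bounds that decrease geometrically with the number of differentiated steps. These are the closest results to ours. Theorem 1 proves stability far beyond the range in which descent can be guaranteed, and Theorem 3 shows that stability does not improve monotonically with depth. The latter differs from the curse of unrolling [12], which is a transient growth of the Jacobian error.

**Resolvent Estimates.** Passing from a resolvent bound to robust stability is a standard small-gain argument [13]. Testing a resolvent equation against nonlinear functions of its solution is also classical. It gives $\ell^p$ estimates for symmetric Markov generators [14] and logarithmic maximum-norm estimates for discrete Laplacians [15]. The order $\sqrt{\ln n}$ in Lemma 2 can be obtained from such $\ell^p$ estimates, with a larger constant. Our test functions give the optimal leading constant for every range of vertex weights. The instability mechanism has an old electrical analogue: a passive resistor–capacitor network can have voltage gain above one [16].

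## 3 Preliminaries

**Soft Q-learning.** Consider a finite MDP with $n\ge 2$ state-action pairs, transition law $p$, discount factor $\gamma\in(0,1)$ and temperature $\tau>0$. Rewards $r$ and Q-functions $Q$ are vectors in $\mathbb R^n$. Define

$$F(Q)(s,a)=\sum_{s'}p(s'\mid s,a)\,\tau\ln\sum_{a'}e^{Q(s',a')/\tau}.$$

Then $F(Q+c\mathbf 1)=F(Q)+c\mathbf 1$, and the Jacobian of $F$ is row-stochastic. With one action per state, $F(Q)=PQ$, where $P$ can be any stochastic matrix.

Let $d$ be a positive replay distribution and let $D=\operatorname{diag}(d)$. The *imbalance* of $d$ is $\kappa=\max d/\min d$. The expected inner update is

$$U_r(Q)=Q+\alpha D\big(r+\gamma F(Q)-Q\big),\qquad 0<\alpha\le 1/\max d. \tag{1}$$

This is the critic step of [1] with a soft-greedy actor and the current table as target.

**Preference Loss.** MRN predicts a comparison of two segments from the Q-values of their first pairs. Let $c_{xy}\ge0$ be the weight of comparisons in which a segment starting at $x$ beats one starting at $y$, with ties split equally. The outer loss is

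$$\mathcal L(Q)=\sum_{x\ne y}c_{xy}\ln\big(1+e^{Q_y-Q_x}\big). \tag{2}$$

We assume that the directed graph $\{c_{xy}>0\}$ is strongly connected. Then $\mathcal L$ has a minimizer $Q^*$, unique up to an additive constant [17]. Writing $\sigma$ for the logistic function, the Hessian $H$ at $Q^*$ is the Laplacian

$$(Hf)_x=\sum_y w_{xy}(f_x-f_y),\qquad w_{xy}=(c_{xy}+c_{yx})\,\sigma'(Q_x^*-Q_y^*).$$

Conversely, any $Q^*$ and any connected weights $w$ arise from exact Bradley–Terry labels, by taking

$$c_{xy}=w_{xy}\,\sigma(Q^*_x-Q^*_y)/\sigma'(Q^*_x-Q^*_y). \tag{3}$$

The overall scale of $c$ is absorbed into the outer learning rate.

## 4 The Critical Discount Factor

### 4.1 The Objective

The bi-level problem is to minimize $\mathcal L(Q)$ subject to $Q=r+\gamma F(Q)$. With $r^*=Q^*-\gamma F(Q^*)$, its solutions form the line

$$(Q^*,r^*)+\mathbb R\,(\mathbf 1,(1-\gamma)\mathbf 1).$$

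We study the iteration

$$r^+=r-\beta\,\nabla_r\big[\mathcal L(U_r^K(Q))\big],\qquad Q^+=U_{r^+}(Q). \tag{4}$$

For $K=1$, this is the bi-level update (10)–(13) of [1]. For $K\ge2$, the derivative passes through $K$ pseudo-updates, including their bootstrapped targets.

The map (4) commutes with translation along the optimal line. We work modulo this translation, so that the optimum is a single fixed point. An instance is **stable** if the Jacobian there has spectral radius below one for all sufficiently small $\beta>0$. In that case all nearby iterates converge geometrically to the optimum. An instance is **unstable** if the spectral radius exceeds one for all sufficiently small $\beta>0$.

For $K=1$, let $\gamma_1(n,\kappa)$ be the infimum of the discount factors of instances that are not stable, have at most $n$ pairs, and have imbalance at most $\kappa$. For $K\ge2$, define $\gamma_K(n)$ in the same way, using uniform replay and full backups ($\alpha D=I$). An empty infimum is taken to be $1$.

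### 4.2 Bi-level Dynamics

Let $P$ be the Jacobian of $F$ at $Q^*$, and put

$$A=I-\gamma P,\qquad G=I-\alpha DA,\qquad B=\sum_{k=0}^{K-1}G^k\alpha D,\qquad M=B^\top HA^{-1}. \tag{5}$$

Since $M\mathbf 1=0$, the matrix $M$ induces a map $\bar M$ on $\mathbb C^n/\mathbb C\mathbf 1$. The following reduction is derived in Appendix A.

**Lemma 1.** *If every eigenvalue of $\bar M$ has positive real part, the instance is stable. If $M$ has an eigenvalue with negative real part, it is unstable. In the latter case, if $\alpha\max d\le1/2$ and $\beta$ is sufficiently small, the initial points whose iterates converge to the optimum have Lebesgue measure zero.*

The exact hypergradient corresponds to $B=A^{-1}$ and makes $M$ positive semidefinite. MRN instead has $M=\alpha DH(I-\gamma P)^{-1}$.

### 4.3 Algorithm Stability

Theorems 1 and 2 locate the threshold of MRN, and Theorem 3 treats deeper unrolling. The proofs are in Appendix B. Define

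$$\Lambda=\Lambda(n,\kappa)=n\tanh\frac{\ln(n\kappa)}{2n}.$$

This quantity increases in both arguments and tends to infinity with $n$, uniformly in $\kappa\ge1$.

**Theorem 1.** *Let $K=1$. Every instance with at most $n$ pairs and imbalance at most $\kappa$ is stable if*

$$\gamma\left(\tfrac14+\sqrt{1+\Lambda}\right)<1.$$

**Theorem 2.** *Let $K=1$. There are absolute constants $C$ and $n_0$ with the following property. For $n\ge n_0$, $\kappa\ge1$ and*

$$(1+C\Lambda^{-1/4})\,\Lambda^{-1/2}\le\gamma<1,$$

*there is an unstable instance with at most $n$ pairs and imbalance at most $\kappa$. In this instance, every two state-action pairs are compared equally often, and the labels follow the Bradley–Terry model of $Q^*$ exactly.*

Both theorems hold for every $\alpha$ allowed in (1). Together they give, uniformly in $\kappa\ge1$,

$$\boxed{\ \gamma_1(n,\kappa)=(1+o(1))\left(n\tanh\frac{\ln(n\kappa)}{2n}\right)^{-1/2}\quad\text{as }n\to\infty.\ }$$

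**Theorem 3.** *Let replay be uniform and $\alpha D=I$.*

*(a) For $K\ge1$, every instance with at most $n$ pairs is stable if $\gamma^K(1+\sqrt{n/2})<2$.*

*(b) For $K\ge2$, there is an unstable instance with at most $n$ pairs if*

$$(n-2K-2)\,\gamma^{2K}>8\,(1+\gamma+\dots+\gamma^{K-1})^3.$$

*Consequently, $\gamma_K(n)=(1+o(1))(8/n)^{1/(2K)}$ whenever $2\le K=o(\ln n)$.*

Table 1: Critical discount factors, up to a factor $1+o(1)$.

| Differentiated steps | Replay | Threshold |
|---|---|---|
| $1$ | uniform | $\sqrt{2/\ln n}$ |
| $1$ | $\ln\kappa=o(n)$ | $\sqrt{2/\ln(n\kappa)}$ |
| $1$ | unrestricted | $1/\sqrt n$ |
| $2\le K=o(\ln n)$ | uniform | $(8/n)^{1/(2K)}$ |

In particular, for each fixed $\epsilon>0$ we have $\gamma_K(n)=o(\gamma_1(n,1))$ throughout $2\le K\le(1-\epsilon)\ln n/\ln\ln n$. The reason is visible in (5). For one step, $M$ involves only $P$, whose maximum norm is one. A second step brings in $P^\top$, whose maximum norm can be $n$.

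## 5 Examples

### 5.1 Setup

Label six state-action pairs $-3,-2,-1,1,2,3$. The pairs $\pm3$ are absorbing states with one action each. The other four are the actions of a start state. The positive actions lead to $3$ and the negative ones to $-3$.

Replay is uniform and $K=1$. The teacher makes the five comparisons between neighbors in this list equally often, and prefers the right-hand member with a fixed probability in $(0,1)$. Thus $Q^*$ has equal gaps, and $H$ is a multiple of the path Laplacian.

### 5.2 Results

Both $H$ and $P$ preserve the vectors with $f_{-j}=-f_j$. In the coordinates $(f_1,f_2,f_3)$, after scaling $H$,

$$\det(zA+H)=\det\begin{pmatrix}z+3&-1&-\gamma z\\-1&z+2&-1-\gamma z\\0&-1&1+(1-\gamma)z\end{pmatrix}=(1-\gamma)z(z+3)^2+2.$$

Up to a positive factor, the negatives of the roots are eigenvalues of $M$. By the Routh–Hurwitz criterion, a root has positive real part exactly when $\gamma>26/27$. At $\gamma=0.99$ the polynomial is $(z+8)(z^2-2z+25)/100$, with roots $-8$ and $1\pm2\sqrt6\,i$. The optimum therefore has a growing oscillatory mode, however small the outer learning rate is.

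### 5.3 Ablation Study

**Unrolling Depth.** The effect of depth appears at moderate sizes. Take $\gamma=1/3$ and uniform replay. By Theorem 1, one step is stable on every instance with at most $500{,}000$ pairs. By Theorem 3, two full backups are unstable on an instance with at most $1{,}543$ pairs.

**On-policy Replay.** Sampling from the stationary distribution stabilizes linear temporal-difference learning [7]. It does not stabilize MRN.

**Proposition 1.** *For $K=1$ and every $\gamma\in(0,1)$, there is an unstable instance with $O(\gamma^{-2})$ pairs and $d^\top P=d^\top$.*

Since $\Lambda\le n$, Theorem 1 shows that this size has the optimal order.

**Auxiliary Loss.** MRN also fits the reward directly to the labels. For segments of length one, this supervised loss is $\mathcal L(r)$. Giving it weight $\eta\ge0$ under uniform replay leads to

$$r^+=r-\beta\alpha D\big[\nabla\mathcal L(U_r(Q))+\eta\nabla\mathcal L(r)\big]. \tag{6}$$

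**Proposition 2.** *For every $\gamma\in(0,1)$ and $\eta\ge0$, there is an instance with uniform replay whose labels follow the Bradley–Terry model of a nonconstant reward $r^*$, such that $r^*$ minimizes both losses and is unstable under (6).*

Both propositions are proved in Appendix C.

## 6 Conclusion

We have determined how much bootstrapping tabular MRN tolerates in the worst case. No positive discount factor is safe for all problem sizes. Under uniform replay, however, the Laplacian structure of the preference loss makes the threshold decay only like $\sqrt{2/\ln n}$. Severe replay imbalance removes this protection, and so does differentiating through a few more backups.

**Limitations.** The stability results are local, and the admissible outer learning rate depends on the instance. We do not determine the threshold for convergence from every initialization. The model has unconstrained tables, fixed data and exact gradients, so the results do not predict how often instability occurs on the benchmarks of [1].

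## A Derivation

*Proof of Lemma 1.* Use the coordinates $\rho=r-r^*$ and $u=Q-Q^*-A^{-1}\rho$. Passing to the quotient means taking $\rho$ modulo constants. To first order, $U_r^K(Q)-Q^*=A^{-1}\rho+G^Ku$. Because $\nabla\mathcal L(Q^*)=0$, the linearization $J_\beta$ of (4) is

$$\rho^+=\rho-\beta M\rho-\beta B^\top HG^Ku,\qquad u^+=Gu+GA^{-1}(\rho-\rho^+).$$

The matrix $G$ is nonnegative with row sums $1-\alpha d_x(1-\gamma)<1$, so its spectral radius is below one. As $\beta\to0$, $n$ eigenvalues of $J_\beta$ tend to those of $G$. Dividing the $n-1$ rows for $\rho$ by $\beta$ gives

$$\beta^{-(n-1)}\det\big(J_\beta-(1-\beta\nu)I\big)\longrightarrow\det(G-I)\det(\nu I-\bar M),$$

locally uniformly in $\nu\in\mathbb C$. By Hurwitz's theorem, the other eigenvalues are $1-\beta\nu+o(\beta)$, where $\nu$ runs over the eigenvalues of $\bar M$. Their moduli are $1-\beta\operatorname{Re}\nu+o(\beta)$. Every nonzero eigenvalue of $M$ is an eigenvalue of $\bar M$, so the first two claims follow.

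For the last claim we follow [19]. If $\alpha\max d\le1/2$, then $\|\alpha DA\|_\infty<1$. Hence $G$ is invertible, and so is $J_\beta$ for small $\beta$. The center-stable manifold theorem [18, Theorem III.7] says that the orbits staying near a fixed point of a smooth local diffeomorphism lie in an embedded disc, whose dimension is the number of eigenvalues of modulus at most one. Here that disc has measure zero, and every convergent orbit enters it. The map (4) is real-analytic and its Jacobian determinant is not identically zero, so preimages of null sets are null. Taking the union of all iterated preimages of the disc finishes the proof. $\square$

## B Proofs for Algorithm Stability

Throughout, $\|\cdot\|_\infty$ denotes the maximum norm or its induced matrix norm.

### B.1 Stability of One Step

**Lemma 2.** *Let $H$ be a weighted graph Laplacian on $n$ vertices, and let $L=\operatorname{diag}(\mu)^{-1}H$ with $1\le\mu_x\le\kappa$. For every real $\omega\ne0$,*

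$$\|i\omega(i\omega I+L)^{-1}\|_\infty\le\tfrac14+\sqrt{1+\Lambda(n,\kappa)}.$$

*Proof.* By rescaling $H$ and conjugating, assume $\omega=1$. Fix a vertex $o$ and solve

$$(i\operatorname{diag}(\mu)+H)f=i\delta_o.$$

The matrix on the left is symmetric, so row $o$ of $i(iI+L)^{-1}$ is $(\mu_xf_x)_x$. Write $f_x=a_xe^{i\vartheta_x}$ with $a_x\ge0$, and put $\theta_{xy}=\vartheta_x-\vartheta_y$. We must bound $\sum_x\mu_xa_x$.

For a real vector $\chi$, multiply equation $x$ by $\chi_xe^{-i\vartheta_x}$, sum over $x$, and take real parts. This gives

$$\sum_{\{x,y\}}w_{xy}\big[a_x\chi_x+a_y\chi_y-(a_x\chi_y+a_y\chi_x)\cos\theta_{xy}\big]=\chi_o\sin\vartheta_o. \tag{7}$$

Using a real vector $\psi$ and taking imaginary parts gives

$$\sum_x\mu_xa_x\psi_x=\psi_o\cos\vartheta_o+\sum_{\{x,y\}}w_{xy}(a_x\psi_y-a_y\psi_x)\sin\theta_{xy}. \tag{8}$$

Taking $\psi=a$ in (8) shows that $\mu_oa_o^2\le a_o$, so $a_o\le1$.

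Number the vertices so that $a_1\le\dots\le a_n$. Set $\epsilon=1/(n\kappa)$ and $\bar a_x=\max\{a_x,\epsilon\}$. Choose

$$\psi_x=\frac{a_x}{\bar a_x}\in[0,1],\qquad \chi_x=\Bigg(\sum_{j<x}\tanh\Big(\frac12\ln\frac{\bar a_{j+1}}{\bar a_j}\Big)\Bigg)^{1/2}.$$

The function $\tanh$ is concave and subadditive on $[0,\infty)$. Since $\bar a_o/\bar a_1\le n\kappa$, concavity gives $\chi_o^2\le\Lambda$. For $x>y$, subadditivity gives

$$\chi_x^2-\chi_y^2\ge\tanh\Big(\frac12\ln\frac{\bar a_x}{\bar a_y}\Big)=\frac{\bar a_x-\bar a_y}{\bar a_x+\bar a_y}.$$

Also $a_x^2-a_y^2\ge\bar a_x^2-\bar a_y^2$ and $a_x\psi_y-a_y\psi_x=\psi_x\psi_y(\bar a_x-\bar a_y)$. Therefore

$$\begin{aligned}(a_x\chi_x+a_y\chi_y)^2-(a_x\chi_y+a_y\chi_x)^2&=(a_x^2-a_y^2)(\chi_x^2-\chi_y^2)\\&\ge(\bar a_x-\bar a_y)^2\ge(a_x\psi_y-a_y\psi_x)^2.\end{aligned}$$

By the Cauchy–Schwarz inequality, it follows that

$$(a_x\chi_y+a_y\chi_x)\cos\theta_{xy}+(a_x\psi_y-a_y\psi_x)\sin\theta_{xy}\le a_x\chi_x+a_y\chi_y.$$

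Thus each edge term in (8) is at most the corresponding term in (7), and

$$\sum_x\mu_xa_x\psi_x\le\psi_o\cos\vartheta_o+\chi_o\sin\vartheta_o\le\sqrt{1+\Lambda}.$$

Finally, $a_x(1-\psi_x)\le\epsilon/4$ and $\sum_x\mu_x\le n\kappa$. Removing the factors $\psi_x$ therefore adds at most $1/4$. $\square$

*Proof of Theorem 1.* By monotonicity of $\Lambda$, assume that there are exactly $n$ pairs. Put $\mu_x=(\max d)/d_x$ and $L=\operatorname{diag}(\mu)^{-1}H$. Then $M$ is a positive multiple of $L(I-\gamma P)^{-1}$.

Keep $L$ and $P$ fixed, and consider $L(I-tP)^{-1}$ modulo constants for $0\le t\le\gamma$. At $t=0$ its eigenvalues are positive, because the comparison graph is connected. By continuity and Lemma 1, it suffices to exclude an eigenvalue $\nu$ on the imaginary axis for every $t$.

Such an eigenvalue gives a nonconstant $f$ and a scalar $c$ with

$$Lf=\nu(I-tP)f+c\mathbf 1.$$

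If $\nu=0$, then $\mu^\top L=0$ forces $c=0$, and $f$ is constant, a contradiction. If $\nu\ne0$, adding a constant to $f$ makes $c=0$. With $z=-\nu$ we obtain

$$f=t\,z(zI+L)^{-1}Pf.$$

Lemma 2 now gives $\|f\|_\infty\le\gamma(\frac14+\sqrt{1+\Lambda})\|f\|_\infty<\|f\|_\infty$, again a contradiction. $\square$

### B.2 Instability of One Step

We first place the vertices of a weighted path on a spiral in the complex plane, so that the Laplacian acts almost as multiplication by $i$. The transition matrix will then be chosen to absorb the error.

**Lemma 3.** *Let $b>1$ and $m\in\mathbb N$. Put $h=(b-1)/(b+1)$, $S=hm$ and $T=S^{1/4}$, and suppose that $S$ exceeds a sufficiently large absolute constant. The path $0,\dots,m$ has positive edge weights and vertex masses $\mu_j\ge1$, of total mass $b^m/h$, with the following property. For its Laplacian $H$ and $L=\operatorname{diag}(\mu)^{-1}H$, there is $\xi\in\mathbb C^{m+1}$ such that:*

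1. *$\|L\xi-i\xi\|_\infty\le1+O(1/T)$;*
2. *$\xi_0=0$ and $\|\xi\|_\infty=|\xi_m|\le\sqrt S$;*
3. *the convex hull of the entries of $\xi$ contains the disc about $0$ of radius $\sqrt S\,(1-O(1/T))$.*

*All implied constants are absolute.*

*Proof.* Define

$$t_j=\sqrt{T^2+hj},\qquad Y(u)=(\sqrt u-T)e^{2i\sqrt u},\qquad \xi_j=Y(t_j^2).$$

Property 2 is immediate. Let $w_j$ be the weight of the edge $\{j-1,j\}$, and set

$$w_j=\frac{b^{m-j}t_j}{h(1-b^{-1})},\qquad \mu_j=b^{m-j}\ \ (0<j<m),\qquad \mu_0=\frac{b^m}{1-b^{-1}},\qquad\mu_m=\frac1{1-b^{-1}}.$$

Summing a geometric series gives total mass $b^m/h$. With $g_j=t_j(\xi_j-\xi_{j-1})/h$, we have $(L\xi)_0=-g_1/b$ and $(L\xi)_m=g_m$. For $0<j<m$,

$$(L\xi)_j=\frac{g_j-b^{-1}g_{j+1}}{1-b^{-1}}=\frac{g_j+g_{j+1}}2-\frac{g_{j+1}-g_j}{2h}. \tag{9}$$

Write $t=\sqrt u\ge T$ and $\lambda=1-T/t\in[0,1]$. Differentiation in $u$ gives

$$Y'=\Big(\frac1{2t}+i\lambda\Big)e^{2it},\qquad Y''=-\frac\lambda t e^{2it}+O(t^{-2}),\qquad Y'''=O(t^{-2}).$$

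Expand at $t=t_j$, using $h<1$ and $t_{j+1}=t+O(h/t)$:

$$g_j=tY'-\tfrac h2tY''+O(h/t),\qquad g_{j+1}=tY'+\tfrac h2tY''+O(h/t).$$

Substitution into (9) yields

$$(L\xi)_j=i\xi_j+\tfrac{1+\lambda}2e^{2it}+O(1/T).$$

At $j=m$ the same formula holds with $1+h\lambda$ in place of $1+\lambda$. At $j=0$ we have $\xi_0=0$ and $|g_1|=t_1/(t_1+T)\le1$. This proves property 1.

For any angle $\phi$, choose $t\in[t_m-\pi,t_m]$ with $2t\equiv\phi\pmod{2\pi}$, and take the least $t_j\ge t$. Consecutive values $t_j$ differ by at most $1/(2T)$, so

$$\operatorname{Re}(e^{-i\phi}\xi_j)\ge(\sqrt S-T-\pi)\cos(1/T).$$

This bounds the support function of the convex hull from below in every direction. Since $\sqrt S=T^2$, property 3 follows. $\square$

*Proof of Theorem 2.* We choose the parameters, the replay distribution, the labels and the transitions in turn.

**Parameters.** Let $\ell=\ln(n\kappa)$ and $\ell'=\ell-3\ln\ell$. Apply Lemma 3 with

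$$m=\min\{\lfloor\ell^2\rfloor,\ \lfloor n-n/\ell\rfloor-1\},\qquad b=e^{\ell'/m}.$$

Then $S=m\tanh(\ell'/(2m))$. If $m=\lfloor\ell^2\rfloor$, then $S=\frac{\ell'}2(1-O(\ell^{-2}))$. Otherwise $m/n\ge1-1/\ell-2/n$. In that case $S\ge\min\{m/n,\ell'/\ell\}\Lambda$, because $(m,\ell)\mapsto m\tanh(\ell/(2m))$ is increasing in each variable and homogeneous of degree one. Since $\Lambda\le\min\{n,\ell/2\}$, both cases give

$$S\ge\Lambda\,(1-O(\Lambda^{-1/4})). \tag{10}$$

**Replay.** Replace vertex $j$ by a cluster of $n_j=\lceil S\mu_j/\kappa\rceil$ states with one action each. The number of states is at most

$$m+1+\frac{mb^m}\kappa=m+1+\frac{mn}{\ell^3}\le n.$$

Give each state in cluster $j$ the mass $\tilde\mu=\max\{1,S\mu_j/n_j\}\in[1,\kappa]$, and take $d\propto1/\tilde\mu$. The total mass of cluster $j$ lies in $[S\mu_j,S\mu_j+1]$.

**Labels.** Let $Q^*$ be constant on clusters and increase by $\Delta_j>0$ from cluster $j-1$ to cluster $j$, where

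$$\sigma'(\Delta_j)=\frac{\epsilon Sw_j}{n_{j-1}n_j}$$

and $\epsilon>0$ is small. Take $c_{xy}=\sigma(Q_x^*-Q_y^*)$ for all $x\ne y$. Let $\tilde H$ be the resulting Hessian, and put $\tilde L=\epsilon^{-1}\operatorname{diag}(\tilde\mu)^{-1}\tilde H$. Then $M$ is a positive multiple of $\tilde LA^{-1}$.

Extend $\xi$ to be constant on clusters. Edges inside a cluster do not contribute to $\tilde L\xi$. Edges between nonconsecutive clusters have weight $O(\epsilon^2)$ as $\epsilon\to0$, because $e^{-\Delta}/4\le\sigma'(\Delta)\le e^{-\Delta}$ for $\Delta\ge0$. Hence the value of $\tilde L\xi$ on cluster $j$ tends to $(1+O(1/S))(L\xi)_j$. As $\|L\xi\|_\infty=O(\sqrt S)$, we can fix $\epsilon$ so that $\|\tilde L\xi-i\xi\|_\infty\le1+O(1/T)$.

By continuity, there is $\nu$ close to $i$ with

$$\operatorname{Re}\nu<0,\qquad \zeta:=\xi-\nu^{-1}\tilde L\xi,\qquad\|\zeta\|_\infty\le1+O(1/T). \tag{11}$$

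**Transitions.** If $C$ is large enough, then (10), (11) and property 3 place every $\zeta_x/\gamma$ in the convex hull of the entries of $\xi$. Use the coefficients of this convex combination as row $x$ of $P$. Then $\gamma P\xi=\zeta$, which is equivalent to

$$\tilde L\xi=\nu(I-\gamma P)\xi.$$

Thus $\nu$ is an eigenvalue of $\tilde LA^{-1}$, and Lemma 1 gives instability. $\square$

### B.3 Deeper Unrolling

*Proof of Theorem 3.* Here $B=\sum_{k<K}\gamma^kP^k=A^{-1}(I-\gamma^KP^K)$. Put $W=A^{-1}B^\top$, so that $A^{-1}MA=WH$. This similarity also holds modulo constants.

**(a)** Let $g\ne0$ be real with zero sum, and put $v=A^{-\top}g$. Then $v$ also has zero sum, and

$$g^\top Wg=\|v\|_2^2-\gamma^Kv^\top P^Kv.$$

The entries of $P^Kv$ lie in $[\min v,\max v]$. Subtracting the midpoint of that interval gives

$$v^\top P^Kv\le\tfrac12\|v\|_1(\max v-\min v)=\tfrac12\langle a,v\rangle\langle b,v\rangle,$$

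where $a=\operatorname{sign}(v)$ and $b=\delta_{\arg\max v}-\delta_{\arg\min v}$. The largest eigenvalue of $(ab^\top+ba^\top)/2$ is

$$\tfrac12\big(\langle a,b\rangle+\|a\|_2\|b\|_2\big)\le1+\sqrt{n/2}.$$

The hypothesis therefore gives $g^\top Wg>0$.

Now suppose that $WHf=\nu f+c\mathbf 1$ with $f\in\mathbb C^n$ nonconstant. The vector $g=Hf$ is nonzero with zero sum, and $g^*Wg=\nu f^*Hf$. Applying the previous paragraph to the real and imaginary parts of $g$ shows that $\operatorname{Re}(g^*Wg)>0$. Since $f^*Hf>0$, we get $\operatorname{Re}\nu>0$. Lemma 1 gives stability.

**(b)** Put $\Gamma=\sum_{k<K}\gamma^k$ and $N=(n-2K-2)/(2\Gamma)$. For $0\le k\le K$, take two clusters $X_k^+$ and $X_k^-$, each with $n_k$ single-action states. Let $n_k=\lceil N\gamma^k\rceil$ for $k<K$, and let $n_K=1$. There are at most $n$ states in total.

Put $\epsilon=\gamma^{K-1}/(2+2\gamma^{K-1})$. Transitions are uniform within their target cluster and are defined as follows:

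- From $X_0^\pm$, move to $X_1^\pm$ with probability $1-\epsilon$ and to $X_K^\mp$ with probability $\epsilon$.
- From $X_k^\pm$ with $0<k<K$, move to $X_{k+1}^\pm$.
- From $X_K^\pm$, move to $X_K^+$ or $X_K^-$ with equal probability.

The vectors $v_k=(\mathbf 1_{X_k^+}-\mathbf 1_{X_k^-})/n_k$ are orthogonal, with $\|v_k\|_2^2=2/n_k$. Their span $V$ is invariant under $P$ and $P^\top$. Moreover,

$$P^\top v_0=(1-\epsilon)v_1-\epsilon v_K,\qquad P^\top v_k=v_{k+1}\ \ (0<k<K),\qquad P^\top v_K=0.$$

Because $K\ge2$, it follows that

$$B^\top v_0=v_0+(1-\epsilon)\sum_{k=1}^{K-1}\gamma^kv_k-\gamma\epsilon v_K,\qquad A^{-\top}v_0=B^\top v_0+(1-\epsilon)\gamma^Kv_K.$$

Their inner product satisfies

$$\begin{aligned}v_0^\top Wv_0&\le\frac{2\Gamma}N+2\gamma\epsilon\big(\gamma\epsilon-(1-\epsilon)\gamma^K\big)\\&=\frac{4\Gamma^2}{n-2K-2}-\frac{\gamma^{2K}}{2(1+\gamma^{K-1})}<0,\end{aligned}$$

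by the hypothesis and the inequality $1+\gamma^{K-1}\le\Gamma$.

Let $H_0$ be the Laplacian of the complete bipartite graph between $X_0^+$ and $X_0^-$. On $V$ it equals $n_0^2v_0v_0^\top$. Hence $Wv_0\in V$ is an eigenvector of $WH_0$ with eigenvalue $n_0^2\,v_0^\top Wv_0<0$. Add a sufficiently small weight between every two states. The graph becomes connected, and an eigenvalue with negative real part persists. Realize this Laplacian by (3) and apply Lemma 1.

**Asymptotics.** Part (a) gives $\gamma_K(n)\ge(1-o(1))(8/n)^{1/(2K)}$. For fixed $\delta>0$ and $2\le K=o(\ln n)$, the value $\gamma=(1+\delta)(8/n)^{1/(2K)}$ tends to zero. Then $\Gamma\to1$, and the hypothesis of (b) holds for large $n$. $\square$

## C Additional Results

**On-policy Replay.** *Proof of Proposition 1.* Apply Lemma 3 with $b=2$ and $m=O(\gamma^{-2})$, large enough that $|\xi_m|\ge12/\gamma$ and $\|L\xi-i\xi\|_\infty<2$. Take four copies of the path, carrying the vectors $\xi$, $i\xi$, $-\xi$ and $-i\xi$, and join their initial vertices by edges. We keep the names $L$ and $\xi$ for the combined operator and vector. The new edges do not change $L\xi$, because $\xi$ vanishes at their endpoints.

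Make each vertex a single-action state, realize the weights by (3), and take $d\propto1/\mu$. As in (11), choose $\nu$ with $\operatorname{Re}\nu<0$ such that $\zeta=\xi-\nu^{-1}L\xi$ has $\|\zeta\|_\infty\le2$. The fourfold symmetry gives

$$\sum_xd_x\xi_x=\sum_xd_x\xi_x^2=\sum_xd_x\zeta_x=0. \tag{12}$$

On each path, $1/\mu_m=1/2$ and $\sum_j1/\mu_j\le3/2$. Hence $Z:=\sum_xd_x|\xi_x|^2\ge|\xi_m|^2/3$. Define

$$P_{xy}=d_y\Big(1+\frac2{\gamma Z}\operatorname{Re}(\zeta_x\overline{\xi_y})\Big).$$

The correction inside the parentheses has modulus at most $12/(\gamma|\xi_m|)\le1$, so $P$ is nonnegative. By (12), we have $P\mathbf 1=\mathbf 1$, $d^\top P=d^\top$ and $\gamma P\xi=\zeta$. Thus $L\xi=\nu A\xi$, and Lemma 1 applies. $\square$

**Auxiliary Loss.** *Proof of Proposition 2.* Take the clusters, $\tilde L$, $\xi$, $\zeta$ and $\nu$ from the proof of Theorem 2, with $\kappa=1$ and $n$ large. Then $\|\zeta\|_\infty\le2$, and the convex hull of $\xi$ contains a disc about $0$ of arbitrarily large radius $R$. Put

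$$f=\frac{\xi+\eta\zeta}{1+\eta}.$$

Comparing support functions shows that the convex hull of $f$ contains the disc about $0$ of radius $(R-2\eta)/(1+\eta)$. Once this exceeds $2/\gamma$, there is a stochastic $P$ with $\gamma Pf=\zeta$. Since $f$ is constant on clusters, each row of $P$ can be taken uniform within each cluster.

Choose a nonzero $r^*$ with zero sum on every cluster. Then $Pr^*=0$, so its Q-function is $Q^*=r^*$. By (3), there are Bradley–Terry labels for $r^*$ with Hessian $\tilde H$. Hence $r^*$ minimizes both losses.

The proof of Lemma 1 applies to (6), with $M$ a positive multiple of $\tilde L(A^{-1}+\eta I)$. We have $Af=(\xi-\zeta)/(1+\eta)$ and $f+\eta Af=\xi$. Therefore

$$\tilde L(A^{-1}+\eta I)Af=\tilde L\xi=(1+\eta)\nu\,Af,$$

and this eigenvalue has negative real part. $\square$

**Failure of Descent.** We verify the claim in Section 1 that descent can fail far below the stability threshold. Let $n=2k+2$, with uniform replay and $K=1$. Take two groups of $k$ single-action states, each group leading to its own absorbing state. Let $v$ equal $\pm1$ on the two groups and $\pm\sqrt k$ on the corresponding absorbing states. The vector $g=A^\top v$ has zero sum, and

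$$g^\top A^{-1}g=\|v\|_2^2-\gamma v^\top Pv=4k-2\gamma k(1+\sqrt k).$$

This is negative when $\gamma>2/(1+\sqrt k)=(1+o(1))\sqrt{8/n}$.

The Hessian $H$ is invertible on zero-sum vectors. By the inverse function theorem, every sufficiently small positive multiple of $g$ equals $\nabla\mathcal L(Q)$ for some $Q$ near $Q^*$. At $(Q,r)=(Q,AQ)$, MRN moves the reward in the direction $-g$. The derivative of the bi-level objective $\mathcal L(A^{-1}r)$ in that direction is a positive multiple of $-g^\top A^{-1}g>0$. The update therefore points uphill at points arbitrarily close to the optimum, even at discount factors for which Theorem 1 guarantees local convergence.
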